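# A Sharp Tradeoff Between Individual and Entire Pointwise Maximal Leakage in Public Nash Equilibrium Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise maximal leakage (PML) can be measured for one player's cost function or for the entire profile of cost functions. We show that the two cannot both be small when a Nash equilibrium (NE) is computed in public. The result covers arbitrarily correlated priors and every algorithm in which all messages are public and the players randomize independently. If each player's PML is at most $\epsilon$ and the messages determine an equilibrium aggregate of entropy $H$, then the entire PML is at least $H/(e^\epsilon-1)$. We also give bounds for approximate computation. The constant is exact: for uniformly distributed aggregates of growing entropy, computed with vanishing error, the infimum over games and priors of the entire leakage per nat is $\max\{1,1/(e^\epsilon-1)\}$. A trusted mediator needs only $1$. We further determine the least number of players, over games and priors, with which an aggregate uniform on the vertices of an $n$-cube can be estimated publicly. For $\epsilon\le\log2$, it is $\Theta(n/\epsilon^2)$ in general and $\Theta(n/\epsilon^4)$ when each player has two equally likely cost functions.

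## I. Introduction

In an aggregative game, each player's cost depends on its own strategy and on the average of all strategies. Players who seek a Nash equilibrium (NE) must exchange messages to track this average, and the messages carry information about their cost functions. The usual protection is to add noise and certify the algorithm by differential privacy (DP) [2], [3]. Such a certificate may say little about what an adversary learns when the players' data are correlated [4]–[6].

Pointwise maximal leakage (PML) [7] takes the prior into account. Cheng, Chen, Oechtering, and Skoglund [1] brought it to NE computation and separated two views. In the *entire view*, the secret is the whole profile of cost functions, and they bounded the PML of algorithms with Laplace noise. In the *individual view*, the secret is one cost function, and they exhibited a binary correlated prior under which a DP algorithm discloses it almost completely. They left open general correlations, general noise, and the tradeoff with accuracy.

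This leaves a basic question: which levels of privacy in the two views are compatible with computing the equilibrium at all? For a trusted mediator the views do not conflict. A mediator can publish the answer and nothing else, and an informative answer can even be independent of every single record [8]. We show that players who compute in public face a conflict. The better each of them is protected, the more the profile as a whole must leak.

The closest earlier results are strong data processing inequalities. Grosse et al. [9], [10] bound the contraction of a single PML mechanism, and the factor $e^\epsilon-1$ appears there. The distributed inequalities of [11], [12] assume samples that are independent given a parameter. The interactive inequalities of [13], [14] concern two parties, and their coefficient is a property of the source. Our inequality allows any number of players with any dependence, and its coefficient comes from the privacy guarantee. As in [13], [14], the proof proceeds message by message and bounds maximal correlations under posterior laws.

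The paper makes the following contributions.

- We prove a nonlinear data processing inequality for all public algorithms and all priors (Theorem 1).

- In the entire view, we bound from below the leakage needed to make the equilibrium aggregate public (Theorem 2). For uniform aggregates of growing entropy and vanishing error, the best factor over games and priors is exactly $\max\{1,1/(e^{\epsilon}-1)\}$ (Theorem 3).

- In the individual view, we bound how much a public estimate of a sub-Gaussian aggregate can improve on the prior mean. For finitely many cost functions and small $\epsilon$, the bound extends to strategies that players compute privately (Theorem 4). For public estimates, the resulting number of players is optimal over games and priors, up to a universal constant (Theorem 5).

Section II sets up the model, and Section III states the main inequality. Section IV develops the tradeoffs in the two views. Section V gives an example, and Section VI concludes. Proofs are in the Appendix.

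*Notations:* Logarithms are natural, $[N]=\{1,\dots,N\}$, and $e_j$ is the $j$th unit vector of $\mathbb R^n$. We write $H$, $h$, $I$, and $D(\cdot\|\cdot)$ for entropy, differential entropy, mutual information, and relative entropy, and $h_b$ for the binary entropy function. All spaces are standard Borel. For measures, $P\le cQ$ means $P(A)\le cQ(A)$ for all measurable $A$. A random vector $Y$ is *$s$-sub-Gaussian* if $\mathbb E e^{u^T(Y-\mathbb EY)}\le e^{s^2\|u\|^2/2}$ for all $u$. Standard facts on information measures can be found in [18].

## II. Problem Formulation and Privacy Definitions

### A. Game Model and NE Computation

Player $i\in[N]$ chooses $x_i\in\Omega_i\subseteq\mathbb R^n$ to minimize a cost that depends on $x_i$ and on the aggregate $\delta(x)=\frac1N\sum_jx_j$. Its cost function $F_i$ is private, and the profile $F=(F_1,\dots,F_N)$ has an arbitrary prior $P_F$. We fix a measurable choice of NE $x^*=x^*(F)$ and call $\sigma^*=\delta(x^*)$ the *equilibrium aggregate*.

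**Definition 1 (Public algorithm).** A public algorithm produces a finite or infinite sequence of messages $O=(O_1,O_2,\dots)$. The sender $i_t$ of $O_t$ is determined by the history $O^{t-1}$. The law of $O_t$ given $(F,O^{t-1})$ depends only on $(F_{i_t},O^{t-1})$. A *public estimate* is a random variable $W$ generated from $O$, so that $F-O-W$ is a Markov chain.

**Remark 1.** In the algorithm of [1], with fixed initial values, the state of player $i$ is a function of $F_i$ and the past broadcasts. Listing simultaneous broadcasts one after another gives a public algorithm. Definition 1 allows any update rule, any noise law that is independent across players, adaptive stopping, and any communication graph whose links are all observed. It excludes secure links and trusted parties.

Public estimates arise naturally. Consider the update $v_i^{k+1}=\frac1N\sum_jo_j^k+x_i^{k+1}-x_i^k$ used in [1], [2]. The average broadcast differs from each player's estimate of the aggregate by a single strategy step. It is therefore as accurate as that estimate once the steps vanish.

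### B. Pointwise Maximal Leakage

The PML from a secret $X$ to an outcome $o$ is $\ell(X\to o)=D_\infty(P_{X|O=o}\|P_X)$ [7]. It is the logarithm of the least $c$ with $P_{X|O=o}\le cP_X$. As in [1], we use almost-sure guarantees.

**Definition 2 (Two views).** An algorithm is *$\epsilon_I$-PML in the individual view* if $P_{F_i|O}\le e^{\epsilon_I}P_{F_i}$ almost surely for every $i$. It is *$\epsilon_E$-PML in the entire view* if $P_{F|O}\le e^{\epsilon_E}P_F$ almost surely.

Throughout, $0<\epsilon_I<\infty$, and $\epsilon_E=\infty$ is allowed. For $p\in(0,1/2]$, a prior is *$p$-balanced* if every $F_i$ takes finitely many values, each with probability at least $p$. This does not restrict the correlation among players. Every prior is called $0$-balanced. For a $p$-balanced prior, put

$$
\tau=e^{\epsilon_I}-1,\qquad \kappa=\min\{\tau,\ \tau^2/p\},\qquad \Lambda=I(F;O),
\tag{1}
$$

with $\kappa=\tau$ when $p=0$.

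**Remark 2.** A remark in [1] states that $\ell(F\to o)\le\sum_i\ell(F_i\to o)$. This can fail under correlation. Let two fair signs disagree with probability $q$, and let each be reported correctly with probability $3/4$. At the outcome $(+,-)$, as $q\to0$, both individual leakages tend to $0$ while the entire leakage tends to $\log3$. We use only the averaged inequality in Lemma 3.

## III. Fundamental Limit in the PML Framework

Individual PML places every posterior of $F_i$ below one measure of total mass $1+\tau$. The first lemma shows that such an envelope limits correlation, even when the marginal law is no longer the prior. Its proof is in Appendix A.

**Lemma 1.** Let $\nu=P_{F_i}$ for some $i$, and let $(X,V)$ be any pair with $P_{X|V}\le(1+\tau)\nu$ almost surely. Then $I(X;V)\le\kappa$. Moreover, every bounded $\psi$ with $\mathbb E\psi(X)=0$ satisfies
$$\mathbb E\big[\mathbb E[\psi(X)|V]^2\big]\le\kappa\,\mathbb E[\psi(X)^2].$$

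The next lemma treats one message $B$, its sender's secret $X$, and the final output $W$. No Markov relation among them is assumed, since later messages may depend on all the correlated data. Its proof is in Appendix B.

**Lemma 2.** With $\nu$ as above, suppose that $P_{X|B,W}\le(1+\tau)\nu$ almost surely. Then
$$\sqrt{I(W;B)}\le\sqrt{I(W;B|X)}+\sqrt{\kappa I(X;B)}.$$

We also need upper bounds on $\Lambda$, proved in Appendix C. The step $\Lambda\le\sum_iI(F_i;O)$ is a standard property of public discussion; see, e.g., [16].

**Lemma 3.** If a public algorithm is $\epsilon_I$-PML in the individual view and $\epsilon_E$-PML in the entire view, then $\Lambda\le\min\{\epsilon_E,N\kappa\}$.

We can now state the main inequality, whose proof is in Appendix D.

**Theorem 1.** Consider a $p$-balanced prior, $p\ge0$, and a public algorithm that is $\epsilon_I$-PML in the individual view. Every public estimate $W$ satisfies

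$$
\sqrt{I(W;O)}\le\sqrt{I(W;O|F)}+\sqrt{\kappa\Lambda}.
\tag{2}
$$

If $I(W;O)<\infty$, then also

$$
I(W;F)\le2\sqrt{\kappa\Lambda\,I(W;O)}.
\tag{3}
$$

To interpret (2), let $W$ be a discrete function of $O$ that is also a function of $F$. Then (2) reads $H(W)\le\kappa I(F;O)$. At most a fraction $\kappa$ of what the algorithm leaks can be the answer it computes.

## IV. Tradeoff Between Privacy and Accuracy

The lower bounds in this section use nothing about $\sigma^*$ beyond its being a function of $F$. They need no convexity or monotonicity. The matching constructions use strongly monotone quadratic games.

### A. In Entire View

The following theorem is proved in Appendix E.

**Theorem 2.** Assume the setting of Theorem 1, and let the algorithm be $\epsilon_E$-PML in the entire view.

(1) Suppose that $\sigma^*$ and a public estimate $W$ take values in a set of size $M$. Put $q=\mathbb P(W\ne\sigma^*)$ and $\phi=h_b(q)+q\log M$. Then
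$$H(\sigma^*)\le\phi+\big(\sqrt\phi+\sqrt{\kappa\Lambda}\big)^2.$$
In particular, if $q=0$, then

$$
(e^{\epsilon_I}-1)\,\epsilon_E\ \ge\ H(\sigma^*).
\tag{4}
$$

(2) Suppose that $\mathbb E\|\sigma^*\|^2<\infty$, and let $R(d)=\inf\{I(\sigma^*;V):\mathbb E\|V-\sigma^*\|^2\le d\}$. If a public estimate has mean squared error at most $d>0$, then
$$R(2d)\le\big(\sqrt{\kappa\Lambda}+\sqrt{n/2}\big)^2.$$
If moreover $h(\sigma^*)$ is finite, then
$$d\ge\frac{n}{4\pi e}\exp\Big(\frac{2h(\sigma^*)}n-\big(1+\sqrt{2\kappa\epsilon_E/n}\big)^2\Big).$$

**Remark 3.** An algorithm that is $\epsilon$-DP for groups of size $N$ is $\epsilon$-PML in the entire view [1, Theorem 2]. Hence the same bounds apply to the group DP budget. They also bound communication, because $\Lambda\le H(O)$ for discrete messages.

To show that (4) is sharp, we design protocols on abstract finite labels and then place them in a game. Take $\Omega_i=\mathbb R^n$ and

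$$
f_i(x_i,x_{-i})=\tfrac12\|x_i\|^2+x_i^T\delta(x)-\theta_i^Tx_i+c_i,
\tag{5}
$$

with private parameters $(\theta_i,c_i)$. The next lemma is proved in Appendix F.

**Lemma 4.** Let $Z$ be uniform on $\{\pm1\}^n$ and jointly distributed with finite labels $X_1,\dots,X_T$. Suppose that a public algorithm run by the holders of these labels is $\epsilon_I$-PML in the individual view. Then one can add $2n\lceil1/\tau\rceil$ silent players, each with two equally likely cost functions, to obtain a game of the form (5) with $\sigma^*=2Z/(2N+1)$. The algorithm remains $\epsilon_I$-PML in the individual view, and its entire PML is unchanged.

**Definition 3 (Price of public computation).** Consider all sequences of games, priors, and public algorithms with the following properties. Each algorithm is $\epsilon_I$-PML in the individual view, $\sigma^*$ is uniform on $M\to\infty$ values, and some public estimate equals $\sigma^*$ with probability tending to $1$. The price $\Pi(\epsilon_I)$ is the infimum, over these sequences, of $\limsup\epsilon_E/\log M$.

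The price is determined by the following theorem, whose proof is in Appendix G.

**Theorem 3.** For every $\epsilon_I>0$,
$$\Pi(\epsilon_I)=\max\Big\{1,\ \frac1{e^{\epsilon_I}-1}\Big\}.$$
The value is approached by games of the form (5) with $n\to\infty$ and finitely supported priors, in which each player sends at most one message.

A mediator who publishes a uniform $\sigma^*$ has entire PML $\log M$. By post-processing, its individual PML is at most that of any algorithm whose messages determine $\sigma^*$. Thus doing without the mediator can be free when $\epsilon_I\ge\log2$. Below this threshold, it multiplies the entire leakage asymptotically by at least $1/(e^{\epsilon_I}-1)$.

### B. In Individual View

We now impose only the individual constraint. Since $\Lambda\le N\kappa$, a small population cannot supply the leakage that Theorem 2 demands. The next theorem, proved in Appendix H, shows that communication then brings almost no gain in accuracy.

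**Theorem 4.** Assume the setting of Theorem 1.

(1) Let $Y\in\mathbb R^n$ be an $s$-sub-Gaussian function of $F$, such as a sub-Gaussian $\sigma^*$. Every public estimate $\hat Y$ satisfies
$$\mathbb E\|Y-\mathbb EY\|^2-\mathbb E\|Y-\hat Y\|^2\le6s^2\sqrt{n\kappa\Lambda}\le6s^2\kappa\sqrt{nN}.$$

(2) Suppose that $p>0$, that $\tau\le p/2$, and that $x_i^*$ is $s$-sub-Gaussian conditionally on each value of $F_i$. Every strategy $\hat x_i$ generated from $(F_i,O)$ satisfies
$$\mathbb E\big\|x_i^*-\mathbb E[x_i^*|F_i]\big\|^2-\mathbb E\|x_i^*-\hat x_i\|^2\le\frac{12s^2}{p^2}\sqrt{n\kappa\Lambda}\le\frac{12s^2}{p^2}\kappa\sqrt{nN}.$$

The first term in part (2) is the least error that player $i$ can achieve without communication. Both sub-Gaussian conditions hold automatically for $\sigma^*$ and $x_i^*$ when strategies are scalars in $[-s,s]$.

**Remark 4.** Part (1) is also a privacy guarantee. For any event $E$ concerning the entire profile, it gives $\operatorname{Var}\mathbb P(E|O)\le\frac32\kappa\sqrt N$. When $\kappa\sqrt N$ is small, protecting each player therefore protects every collective attribute on average, whatever the correlation.

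The next theorem shows that the threshold $N\approx n/\kappa^2$ cannot be improved. Its proof is in Appendix I.

**Theorem 5.** There is a universal constant $C$ such that the following holds for $0<\epsilon_I\le\log2$, $p\in[0,1/2]$, and $n\ge1$. Consider games with $p$-balanced priors in which $\sigma^*$ is uniform on $\{\pm s\}^n$ for some $s>0$, and public algorithms that are $\epsilon_I$-PML in the individual view.

(1) A public estimate with mean squared error at most $ns^2/2$ requires $N\ge n/(144\kappa^2)$.

(2) For each $q\in(0,1/2)$, there exist such a game, prior, and algorithm with $N\le Cn\kappa^{-2}\log(1/q)$, at most two rounds, and a public estimate with mean squared error at most $4qns^2$.

The threshold is of order $n/\epsilon_I^2$ for $p=0$ and of order $n/\epsilon_I^4$ for $p=1/2$.

## V. Illustrative Example

For binary cost functions, a simple prior and ordinary Laplace noise already reach the order $n/\epsilon_I^4$. In the spirit of the disease model of [1], divide the players equally among $n$ regions with independent fair states $Z_j\in\{\pm1\}$. Let $\epsilon_I\le\log2$. Given $Z$, the players have independent health signs $w_i$, with mean $\epsilon_IZ_j/2$ in region $j$. A player in region $j$ has the cost (5) with $\theta_i=w_ie_j$ and $c_i=0$. The $j$th coordinate of $\sigma^*$ is then proportional to the regional mean of the signs.

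Each player broadcasts $w_i$ plus Laplace noise of scale $4/\epsilon_I$. Knowing $Z$ raises the probability of a value of $w_i$ by a factor of at most $1+\epsilon_I/2$. The player's own message contributes a further factor of at most $e^{\epsilon_I/2}$. Hence the algorithm is $\epsilon_I$-PML in the individual view.

A regional mean has variance at least $\epsilon_I^2/4$, and the average broadcast estimates it with mean squared error $32n/(N\epsilon_I^2)$. The error relative to the variance is thus at most
$$128\,n/(N\epsilon_I^4).$$

For comparison, take $n=1$. Under $\epsilon$-DP, on the order of $\epsilon^{-2}$ identical players suffice to publish their common sign. Under individual PML with fair binary data and strategies in $[-s,s]$, Theorem 4 shows that with $o(\epsilon_I^{-4})$ players, as $\epsilon_I\to0$, no prior and no public algorithm improves a player's mean squared error by more than $o(s^2)$.

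## VI. Conclusion and Discussion

When the equilibrium aggregate is computed in public, the individual and entire views of PML constrain each other. We proved this for all priors and all public algorithms. We also found the exact constant in the tradeoff and the order of the number of players required.

The sharpness statements optimize over games and priors, and their constructions are built for that purpose. For a given prior, the least attainable leakage may be much larger than our bounds. Privately computed strategies are covered only under the conditions of Theorem 4(2). The limit for such strategies with unrestricted cost function sets remains open, as does the effect of a few secure links.

## Appendix

### A. Proof of Lemma 1

Put $u=1+\tau$. The law of $(X,V)$ has a density $r(x,v)\in[0,u]$ with respect to $\nu\otimes P_V$. Let $m(x)=\mathbb Er(x,V)$ and
$$\chi^2=\int_{m>0}\frac{\operatorname{Var}r(x,V)}{m(x)}\,\nu(dx).$$

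**Step 1:** We show that $\chi^2\le\kappa$. A variable $r\in[l,u]$ with mean $m$ has variance at most $(u-m)(m-l)$, because $\mathbb E[(u-r)(r-l)]\ge0$. Also $\int(u-m)\,d\nu=\tau$. Taking $l=0$ gives $\chi^2\le\tau$, which suffices if $\tau\ge p$.

If $\tau<p$, then $(u-r(x,v))\nu(\{x\})\le\int(u-r(\cdot,v))\,d\nu=\tau$. We may therefore take $l=u-\tau/p>0$. Since $(m-l)/m\le(u-l)/u\le\tau/p$, we get $\chi^2\le\tau^2/p$.

**Step 2:** Jensen's inequality gives $I(X;V)\le\log(1+\chi^2)\le\kappa$. For centered $\psi$, we have $\mathbb E[\psi(X)|V=v]=\int\psi\,(r(\cdot,v)-m)\,d\nu$. By Cauchy–Schwarz, its square is at most
$$\int\psi^2m\,d\nu\cdot\int_{m>0}\frac{(r(\cdot,v)-m)^2}{m}\,d\nu.$$
Averaging over $v$ finishes the proof. $\square$

### B. Proof of Lemma 2

We may assume that the right side is finite, so that $I(X,W;B)=I(X;B)+I(W;B|X)<\infty$.

**Step 1:** We write relative entropy as an integral of Fisher information, a standard device for contraction coefficients; cf. [15]. For $g\ge0$, Taylor's formula gives

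$$
g\log g-g+1=\int_0^1(1-\alpha)\frac{(g-1)^2}{1-\alpha+\alpha g}\,d\alpha.
\tag{6}
$$

For almost every $b$, the law $P_1=P_{XW|B=b}$ has a density $g$ with respect to $P_0=P_{XW}$. For $0<\alpha<1$, set
$$P_\alpha=(1-\alpha)P_0+\alpha P_1,\qquad S=\frac{g-1}{1-\alpha+\alpha g}.$$
Let $\mathbb E_\alpha$ and $\|\cdot\|_\alpha$ be the expectation and $L^2$ norm under $P_\alpha$. The function $S$ is bounded, and $\mathbb E_\alpha S=0$. The same construction applied to the marginals of $X$ and $W$ yields the functions $\mathbb E_\alpha[S|X]$ and $\mathbb E_\alpha[S|W]$.

Put $U=\mathbb E_\alpha[S|X]$ and $d\mu=(1-\alpha)\,d\alpha\,P_B(db)$. By (6),
$$I(X,W;B)=\int\|S\|_\alpha^2\,d\mu,\qquad I(X;B)=\int\|U\|_\alpha^2\,d\mu,$$
$$I(W;B)=\int\big\|\mathbb E_\alpha[S|W]\big\|_\alpha^2\,d\mu.$$
Since $U$ and $S-U$ are orthogonal, subtraction gives $I(W;B|X)=\int\|S-U\|_\alpha^2\,d\mu$.

**Step 2:** By assumption, both $P_0$ and $P_1$ satisfy
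$$P(X\in A,\,W\in A')\le(1+\tau)\,\nu(A)\,P(W\in A')$$
for all $A,A'$. This condition is linear in $P$, so $P_\alpha$ satisfies it too. Apply Lemma 1 under $P_\alpha$ to the centered function $U$ of $X$. Since conditional expectation contracts $L^2$,
$$\big\|\mathbb E_\alpha[S|W]\big\|_\alpha\le\|S-U\|_\alpha+\sqrt\kappa\,\|U\|_\alpha.$$
Minkowski's inequality in $L^2(\mu)$ gives the claim. $\square$

### C. Proof of Lemma 3

First, $\Lambda=\mathbb E\,D(P_{F|O}\|P_F)\le\epsilon_E$. Next, for a history $u$ with sender $i_t$, Definition 1 gives
$$I(F;O_t|O^{t-1}=u)=I(F_{i_t};O_t|O^{t-1}=u)\le\sum_{i}I(F_i;O_t|O^{t-1}=u).$$
Average over $u$ and sum over $t$. The chain rule, which also holds for countably many messages, yields $\Lambda\le\sum_iI(F_i;O)$. Each term is at most $\kappa$ by Lemma 1. $\square$

### D. Proof of Theorem 1

The Markov chain $F-O-W$ gives $P_{F_i|O,W}=P_{F_i|O}\le(1+\tau)P_{F_i}$. Averaging over the messages after time $t$, we obtain
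$$P_{F_i|O^t,W}\le(1+\tau)P_{F_i}\quad\text{almost surely, for all }i,t.$$
For almost every history $u$, Lemma 2 therefore applies to the law of $(X,B,W)=(F_{i_t},O_t,W)$ given $O^{t-1}=u$.

Under this law, $B$ is independent of $F$ given $X$. Hence $I(X;B)=I(F;B)$, and
$$I(W;B|X)\le I(W,F;B|X)=I(W;B|F).$$
It follows that
$$\sqrt{I(W;O_t|O^{t-1}=u)}\le\sqrt{I(W;O_t|F,O^{t-1}=u)}+\sqrt{\kappa I(F;O_t|O^{t-1}=u)}.$$
Take $L^2$ norms over $(t,u)$, with counting measure in $t$ and $u\sim P_{O^{t-1}}$. Minkowski's inequality and the chain rule give (2).

For (3), put $a=I(W;O)$ and $b=I(W;O|F)$. The Markov chain gives $a=I(W;F)+b$. Thus
$$I(W;F)=(\sqrt a-\sqrt b)(\sqrt a+\sqrt b)\le2\sqrt{\kappa\Lambda a}.\qquad\square$$

### E. Proof of Theorem 2

(1) Fano's inequality bounds both $H(\sigma^*|W)$ and $H(W|\sigma^*)$ by $\phi$. Therefore
$$I(W;O)\ge I(W;\sigma^*)\ge H(\sigma^*)-\phi,\qquad I(W;O|F)\le H(W|\sigma^*)\le\phi.$$
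Insert these bounds in (2). Then (4) follows from $\kappa\le\tau$ and Lemma 3.

(2) The estimate $\hat\sigma=\mathbb E[\sigma^*|O]$ has mean squared error at most $d$. Let $W=\hat\sigma+\sqrt{d/n}\,\xi$, where $\xi$ is an independent standard Gaussian vector. Then $\mathbb E\|W-\sigma^*\|^2\le2d$, so $I(W;O)\ge I(W;\sigma^*)\ge R(2d)$. Since $\sigma^*$ is a function of $F$,
$$I(W;O|F)\le\mathbb E\,D\big(\mathcal N(\hat\sigma,\tfrac dnI_n)\,\big\|\,\mathcal N(\sigma^*,\tfrac dnI_n)\big)\le\frac n2.$$
Now (2) gives the first claim. The second follows from Lemma 3 and the Shannon lower bound $R(2d)\ge h(\sigma^*)-\frac n2\log(4\pi ed/n)$. $\square$

### F. Proof of Lemma 4

The holder of $X_i$ has $\theta_i=0$ and a fixed cost $c_i$ that encodes $X_i$ injectively. Let $m=\lceil1/\tau\rceil$. For each $j\in[n]$, add $2m$ silent players with $c_i=0$ and $\theta_i=w_ie_j$, where $w_i\in\{\pm1\}$. Exactly $m+Z_j$ of their signs are positive. The positions are uniformly random and, given $Z$, independent of the labels.

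The pseudo-gradient of player $i$ is $(1+1/N)x_i+\delta(x)-\theta_i$, so the game is strongly monotone and has a unique NE. Summing the first-order conditions gives $(2N+1)\sigma^*=\sum_i\theta_i=2Z$.

Each $w_i$ is a fair sign. Given $(Z,O)$, either of its values has probability at most $(1+1/m)/2\le(1+\tau)/2$. Averaging over $Z$ proves the individual guarantee. The entire PML is unchanged because the ratio $P_{O|F}/P_O$ depends only on the labels. $\square$

### G. Proof of Theorem 3

For a sequence as in Definition 3, we have $\phi=o(\log M)$. Theorem 2(1) gives $\tau\epsilon_E\ge(1-o(1))\log M$. Also $\epsilon_E\ge\Lambda\ge I(W;\sigma^*)\ge\log M-\phi$. This proves the lower bound.

If $\tau\ge1$, let $n$ players hold and announce the coordinates of $Z$. Their individual PML is $\log2$ and the entire PML is $n\log2$, so Lemma 4 gives price $1$.

Now let $\tau<1$. We first construct a protocol with the right typical leakage. We then thin its prior to bound the worst-case leakage, and add a stopping rule to restore the individual guarantee.

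**Step 1: Basic construction.** Choose positive integers $a$ and $k>2a$ with $\rho=a/(k-a)<\tau$. Choose $\eta\in(0,1)$ so small that
$$b=(1+\rho)\Big(1+\frac{k\eta}{1-\eta}\Big)<1+\tau.$$
Put $\mathsf C(y)=\log2-h_b(\frac{1+y}2)$, and fix $0<r<\mathsf C(\eta\rho)$ and $\zeta>0$. These constants stay fixed as $n\to\infty$.

Let $L=\lceil n\log2/r\rceil$, $L_0=\lceil\sqrt L\rceil$, and $T=L_0+L$. The binary symmetric channel with crossover probability $(1-\eta\rho)/2$ has capacity $\mathsf C(\eta\rho)$. By Shannon's coding theorem, there are codes $\omega:\{\pm1\}^n\to\{\pm1\}^L$ whose average decoding error on this channel tends to $0$.

In $\mathbb Z_k$, take the arcs $A_{+1}=\{1,\dots,a\}$ and $A_{-1}=\{a+1,\dots,2a\}$. Let $\psi_j$ equal $\pm1$ on $j+A_{\pm1}$ and $0$ elsewhere. Define a prior $P$ as follows. Draw $Z\in\{\pm1\}^n$ and $J\in\mathbb Z_k$ uniformly and independently. Given $(Z,J)$, the $T$ labels are independent, and their holders speak in two groups.

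- Each of the first $L_0$ labels is uniform on $\mathbb Z_k\setminus(J+A_{-1})$. Its holder sends the label with probability $\eta$, and a uniform symbol otherwise. Let $\hat J$ be the maximum likelihood estimate of $J$ from these messages.
- The $i$th of the other $L$ labels is uniform on $\mathbb Z_k\setminus(J+A_{-\omega_i(Z)})$. Its holder sends a sign with mean $\eta\psi_{\hat J}(X_i)$.

Every label is marginally uniform, because $J$ is. Given $(Z,J)$, each of its values has probability at most $(1+\rho)/k$, and only the holder's own message updates it. That message has likelihood ratio at most $1+k\eta/(1-\eta)$ between any two labels. Averaging over $(Z,J)$, we obtain for every history $u$

$$
P(X_i=x\,|\,u)\le b/k.
\tag{7}
$$

Distinct values of $J$ give distinct message laws in the first group. Thus $P(\hat J\ne J)$ is exponentially small in $L_0$. When $\hat J=J$, the second group's messages are independent given $(Z,J)$, with means $\eta\rho\,\omega_i(Z)$. The channel decoder therefore recovers $Z$ with probability tending to $1$.

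Let $Q$ be the uniform law on message sequences, and let $X$ be the profile of labels. Then
$$\log\frac{P(O|X)}{Q(O)}\le L_0\log k+\sum_{\text{second group}}\log\big(1+\eta O_i\psi_{\hat J}(X_i)\big).$$
When $\hat J=J$, the summands are independent and bounded, with mean $\rho\mathsf C(\eta)$. Put $\Gamma=L(\rho\mathsf C(\eta)+\zeta)$. Hoeffding's inequality gives

$$
P\big[P(O|X)>e^\Gamma Q(O)\big]=o(T^{-4}).
\tag{8}
$$

**Step 2: Thinning the prior.** We use the soft-covering argument; see [17]. For each $z$, draw $\lceil e^\Gamma T^82^{-n}\rceil$ independent label profiles from $P_{X|Z=z}$. Let $K$ be the total number of samples. Convexity gives $\mathsf C(\eta\rho)\le\rho\mathsf C(\eta)$, so $2^n\le e^\Gamma$ and
$$e^\Gamma T^8\le K\le2e^\Gamma T^8.$$
Let $\hat P$ select one of the $K$ pairs $(z,\text{profile})$ uniformly and run the same protocol. Under $\hat P$, the variable $Z$ is still uniform. Define
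$$\Delta=\sum_{i}\sum_{x,o}\big|\hat P(X_i=x,O=o)-P(X_i=x,O=o)\big|.$$

The quantity $\hat P(X_i=x,O=o)$ is an average of $K$ independent terms $\mathbf 1\{X_i=x\}P(o|X)$, and its expectation is $P(X_i=x,O=o)$. Split each term according to whether $P(o|X)\le e^\Gamma Q(o)$.

The average of the first parts has variance at most $e^\Gamma Q(o)P(X_i=x,O=o)/K$. By Cauchy–Schwarz, its expected absolute deviations sum over $(x,o)$ to at most $\sqrt{ke^\Gamma/K}\le\sqrt k\,T^{-4}$. The second parts contribute at most twice the probability in (8). Hence $\mathbb E\Delta=O(T^{-3})$.

The expected decoding error under $\hat P$ equals the decoding error under $P$. We can therefore fix the samples so that both $T\Delta$ and the decoding error under $\hat P$ tend to $0$.

**Step 3: Stopping rule.** Fix $\gamma\in(0,1)$ with $(b+\gamma)/(1-\gamma)^2\le1+\tau$. Call a history $u$ *good* if
$$|\hat P(X_i=x,u)-P(X_i=x,u)|\le\gamma P(u)/k\quad\text{for all }i,x,$$
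and *bad* otherwise. Summing over the bad histories of length $t$ gives $P(O^t\text{ is bad})\le k\Delta/\gamma$. In particular, the empty history is good for large $n$.

Modify the protocol so that it stops as soon as the current history has a bad one-message extension. This rule depends only on the history. The result is thus a public algorithm, and its posterior at a terminal history $u$ is $\hat P(\cdot|u)$. Every terminal history is good. By (7) and the goodness of $u$ and of the empty history,
$$\hat P(X_i=x,u)\le\frac{(b+\gamma)P(u)}k,\qquad\hat P(u)\ge(1-\gamma)P(u),\qquad\hat P(X_i=x)\ge\frac{1-\gamma}k.$$
So $\hat P(X_i=x|u)\le(1+\tau)\hat P(X_i=x)$, which is the individual guarantee.

Under $P$, every possible next message has conditional probability at least $(1-\eta)/k$. The probability of stopping early is therefore at most $k^2T\Delta/((1-\eta)\gamma)$ under $P$, and at most $\Delta$ larger under $\hat P$. It tends to $0$, so $Z$ is still recovered with probability tending to $1$.

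**Step 4: Entire leakage.** Every label profile in the support of $\hat P$ has prior probability at least $1/K$. Hence the entire PML is at most $\log K=\Gamma+O(\log T)$ at every outcome. Lemma 4, with $M=2^n$, now gives
$$\Pi(\epsilon_I)\le\frac{\rho\mathsf C(\eta)+\zeta}{r}.$$
Let $\zeta\to0$ and $r\to\mathsf C(\eta\rho)$, and then let $\eta\to0$. Since $\mathsf C(y)\sim y^2/2$ as $y\to0$, the bound tends to $1/\rho$. Finally, let the rational number $\rho$ increase to $\tau$. $\square$

### H. Proof of Theorem 4

(1) Assume $\mathbb EY=0$, and put $G=\mathbb E\|\mathbb E[Y|O]\|^2$. This is the largest reduction in error that a public estimate can achieve. Suppose $G>0$, and let $W=\mathbb E[Y|O]+\sqrt{G/n}\,\xi$ with an independent standard Gaussian vector $\xi$. Comparison with $\mathcal N(0,\frac GnI_n)$ gives $I(W;O)\le n/2$. By (3),
$$I(W;Y)\le I(W;F)\le\sqrt{2n\kappa\Lambda}.$$

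For a lower bound, take $\Psi=Y^TW/(2s^2)-\|W\|^2/(8s^2)$. Sub-Gaussianity gives $\mathbb Ee^\Psi\le1$ under $P_Y\otimes P_W$. Under the joint law, $\mathbb E[Y^TW]=G$ and $\mathbb E\|W\|^2=2G$. The Donsker–Varadhan inequality $D(P\|Q)\ge\mathbb E_P\Psi-\log\mathbb E_Qe^\Psi$ then gives $I(W;Y)\ge G/(4s^2)$.

Hence $G\le4\sqrt2\,s^2\sqrt{n\kappa\Lambda}\le6s^2\sqrt{n\kappa\Lambda}$. Lemma 3 gives the last inequality.

(2) For each of the at most $1/p$ values $f$ of $F_i$, let
$$Y_f=\big(x_i^*-\mathbb E[x_i^*|F_i=f]\big)\mathbf 1\{F_i=f\}.$$
This vector is centered and $s$-sub-Gaussian. The largest possible reduction in error is
$$\mathbb E\big\|\mathbb E[x_i^*|F_i,O]-\mathbb E[x_i^*|F_i]\big\|^2=\sum_f\mathbb E\,\frac{\|\mathbb E[Y_f|O]\|^2}{\mathbb P(F_i=f|O)}.$$
Applying individual PML to the event $\{F_i\ne f\}$ gives $\mathbb P(F_i=f|O)\ge p-\tau\ge p/2$. Now apply part (1) to each $Y_f$. $\square$

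### I. Proof of Theorem 5

(1) The aggregate is $s$-sub-Gaussian with total variance $ns^2$. Theorem 4(1) gives $n/2\le6\kappa\sqrt{nN}$, which is the claim.

(2) Put $t=\epsilon_I/3$, so that $t<1/4$ and $\tau\le5t$. For a fair sign $z$, we construct a *unit* of one or two players. Its last message is a sign $y$ with $\mathbb E[y|z]=\beta z$, where $\beta\ge\kappa/3200$. Given $z$ and the unit's messages, each label's posterior will be at most $e^{3t}$ times its prior.

**Step 1: The case $p>1/4$.** One player holds a sign $X$ with mean $tz$ and sends a sign $y$ with mean $tX$. The label is marginally fair. Its posterior-to-prior ratio given $(z,y)$ is at most $(1+t)^2/(1-t^2)\le e^{3t}$. Here $\beta=t^2$, and $\kappa\le4\tau^2\le100\beta$.

**Step 2: The case $p\le1/4$.** Let $k=\lfloor\min\{1/t,1/(2p)\}\rfloor\ge2$ and $\lambda=(k-1)t<1$. The first player holds $A$, uniform on $[k]$. The second holds $(B,S)$, where $S$ is a fair sign, and $A$, $S$, $z$ are independent. With probability $\pi=(3-Sz)/4$ we set $B=A$. Otherwise $B$ is a fresh uniform element of $[k]$. Given $z$, each label is uniform on a set of size at most $2k$, so the prior is $p$-balanced.

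The first player sends $v\in[k]$, which equals $A$ with probability $(1-\lambda)/k$ and each other value with probability $(1+t)/k$. The second then sends a sign $y$ with mean $\frac\lambda2S\,\mathbf 1\{B=v\}$.

Given $(B,S,z)$, the label $A$ is a copy of $B$ with probability $\pi$ and is uniform otherwise. Therefore
$$2k\,P(v,y|B,S,z)=\begin{cases}1+\pi t,&v\ne B,\\(1-\pi\lambda)(1+\lambda Sy/2),&v=B.\end{cases}$$
Since $1/2\le\pi\le1$, both values are at most $1+t$. Averaging over $(B,S)$ gives
$$2k\,P(v,y|z)=1+\beta yz,\qquad\beta=\frac{\lambda^2}{8k}\le\frac t8.$$

For the first player, $\mathbb E[S\mathbf 1\{B=v\}|A,z]=z/(4k)$ when $v\ne A$. In that case
$$2k\,P(v,y|A,z)=(1+t)\Big(1+\frac{\lambda yz}{8k}\Big)\le(1+t)\Big(1+\frac t8\Big).$$
When $v=A$, the same quantity is at most $(1-\lambda)(1+\lambda/2)\le1$. By Bayes' rule, both posterior-to-prior ratios are at most
$$\frac{(1+t)(1+t/8)}{1-t/8}\le e^{3t}.$$
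Finally,
$$\beta\ge\frac{kt^2}{32}\ge\frac1{64}\min\Big\{t,\frac{t^2}{2p}\Big\}\ge\frac\kappa{3200}.$$

**Step 3: Assembly.** For each coordinate $Z_j$, use $m=\lceil2\beta^{-2}\log(1/q)\rceil$ units, all independent given $Z$ and run in parallel. Given $(Z,O)$, a label's posterior depends only on its own $Z_j$ and its own unit's messages. Averaging over $Z$ shows that the algorithm is $\epsilon_I$-PML in the individual view.

By Hoeffding's inequality, the majority of the $m$ signs differs from $Z_j$ with probability at most $e^{-m\beta^2/2}\le q$. Lemma 4 gives a game with $\sigma^*=sZ$ and
$$N\le2nm+2n\lceil1/\tau\rceil\le Cn\kappa^{-2}\log(1/q).$$
The vector of majorities, scaled by $s$, has mean squared error at most $4qns^2$. $\square$
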